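# Tensor Attention Gradients in Almost Linear Time: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensor attention assigns a score to every triple of tokens, so computing its gradient directly takes cubic time in the sequence length $n$. Cao, Liang, Shi and Song proved that $n^{1+o(1)}$ time suffices for error $1/\mathrm{poly}(n)$ when the dimension is $O(\log n)$ and the entries are $o(\sqrt[3]{\log n})$. We give a self-contained proof of about one page. The quotient rule writes the gradient in terms of softmax averages of products $u_jv_k$, and one Taylor expansion evaluates all such averages. We need no forward algorithm, optimal polynomial approximation, or calculus of low-rank tensors. We also prove the accompanying cubic lower bound directly from 3-Orthogonal Vectors, using a single entry of the gradient.

## 1 Introduction

Large language models are built on matrix attention [VSP+17], in which each score compares one query with one key. A single layer of this kind cannot efficiently detect relations among three tokens [SHT23]. Tensor attention [SHT23, AS24a] compares each query with a pair of keys. It can detect such relations, but it has $n^3$ scores on an input of length $n$.

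Several works show that the scores need not be listed when the entries are bounded. Alman and Song gave almost linear time algorithms for matrix attention [AS23], its gradient [AS24b], and tensor attention [AS24a]. Gupta, Huang, Saha, Xu and Ye [GHS+25] reduced the matrix gradient to forward computations. The tensor gradient was treated by Cao, Liang, Shi and Song [CLSS24]. Their proof takes a low-rank approximation from [AS24a] and carries it through five approximation lemmas, using identities among three kinds of Kronecker product. Table 1 compares the methods.

**Table 1.** Ingredients of earlier proofs and of ours.

| Reference | Pass | Attention | Ingredients |
|---|---|---|---|
| [AS23] | Forward | Matrix | Optimal polynomials [AA22] |
| [AS24b] | Backward | Matrix | [AS23], chain of low-rank factorizations |
| [GHS+25] | Backward | Matrix | Formula of [AS24b], a forward algorithm |
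| [AS24a] | Forward | Tensor | Optimal polynomials [AA22] |
| [CLSS24] | Backward | Tensor | [AS24a], chain of tensor factorizations |
| Theorem 4.1 | Backward | Tensor | Quotient rule, Taylor's theorem |

This leads to the following question.

> *Does fast gradient computation for tensor attention need any tensor algebra?*

We show that it does not. If we differentiate first and approximate afterwards, only one kind of scalar ever has to be approximated. **Our contributions are these:**

- We write each gradient entry using softmax averages of products (Lemma 3.1).
- We evaluate these averages from first principles (Lemma 4.2). This proves the main theorem of [CLSS24] in its full parameter range, with error $n^{-\omega(1)}$ (Theorem 4.1).
- We prove the lower bound of [CLSS24] without using the hardness of the forward problem (Theorem 5.3).

**Roadmap.** Section 2 states the problem. Sections 3, 4 and 5 present the gradient formula, the algorithm and the lower bound, and Section 6 concludes. The entire proof of the main theorem is in Appendices C and D.

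## 2 Preliminary

**Basic notations.** We write $[n]=\{1,\dots,n\}$. For a matrix $Q$, its $i$-th row is $Q_i$, its $b$-th column is $Q[b]$, and its largest absolute entry is $\|Q\|_\infty$. The entrywise product is $\circ$, and $\langle x,y,z\rangle:=\sum_r x_ry_rz_r$. For $\alpha\in\mathbb Z_{\ge0}^d$, put $|\alpha|=\sum_r\alpha_r$, $\alpha!=\prod_r\alpha_r!$ and $x^\alpha=\prod_r x_r^{\alpha_r}$. Logarithms are natural, and $n$ is sufficiently large.

As in [CLSS24, Theorem 4.2], all inputs have $O(\log n)$ bits. They are fixed-point numbers, so their magnitude is $n^{O(1)}$. We use this model for both the upper and the lower bound.

### 2.1 Definition of the Gradient Problem

Two matrix products are needed, only to state the problem:
$$(A\otimes A')_{(j,k),(b,c)}:=A_{jb}A'_{kc},\qquad (A\oslash A')_{(j,k),r}:=A_{jr}A'_{kr}.$$

**Definition 2.1** ($\mathsf{ATAttLGC}(n,d,B,\epsilon)$, Definitions 2.8 and 2.9 in [CLSS24]). The input consists of $A_1,\dots,A_5,E\in\mathbb R^{n\times d}$ and $X_1,X_2,X_3,Y_1,Y_2\in\mathbb R^{d\times d}$. All entries of
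$$Q:=A_1X_1,\quad K:=A_2X_2,\quad K':=A_3X_3,\quad V:=A_4Y_1,\quad V':=A_5Y_2$$
lie in $[-B,B]$. For $X\in\mathbb R^{d\times d^2}$, let
$$\mathsf{Loss}(X):=\tfrac12\big\|D(X)^{-1}\exp\big(A_1X(A_2\otimes A_3)^\top/d\big)(A_4\otimes A_5)(Y_1\oslash Y_2)-E\big\|_F^2 .$$
Here $\exp$ acts entrywise, and $D(X)$ is the diagonal matrix of row sums of the exponential. Let $g$ be the gradient of $\mathsf{Loss}$ at $X=X_1(X_2\oslash X_3)^\top$. The task is to output $\widetilde g$ with $\|\widetilde g-g\|_\infty\le\epsilon$.

### 2.2 Softmax Averages

**Definition 2.2.** Write $X_{abc}$ for $X_{a,(b,c)}$, and similarly for $g$. The scores and attention weights are
$$s_{ijk}:=\frac1d\sum_{a,b,c}X_{abc}(A_1)_{ia}(A_2)_{jb}(A_3)_{kc},\qquad p_i(j,k):=\frac{e^{s_{ijk}}}{\sum_{j',k'}e^{s_{ij'k'}}}.$$
The *softmax average* of $u,v\in\mathbb R^n$ in row $i$ is
$$M_i(u,v):=\sum_{j,k}p_i(j,k)\,u_jv_k .$$

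The $((j,k),\ell)$ entry of $(A_4\otimes A_5)(Y_1\oslash Y_2)$ is $V_{j\ell}V'_{k\ell}$. Hence
$$\mathsf{Loss}(X)=\tfrac12\sum_{i,\ell}\big(M_i(V[\ell],V'[\ell])-E_{i\ell}\big)^2. \tag{1}$$
At the point where the gradient is required, $X_{abc}=\sum_r(X_1)_{ar}(X_2)_{br}(X_3)_{cr}$. There we have
$$s_{ijk}=\langle Q_i,K_j,K'_k\rangle/d\in[-B^3,B^3]. \tag{2}$$

## 3 Exact Gradient in Terms of Softmax Averages

Differentiating a softmax average produces more averages of the same kind. This gives the following formula, proved in Appendix C.

**Lemma 3.1** (Gradient formula). *Let $o_{i\ell}:=M_i(V[\ell],V'[\ell])$. For all $a,b,c\in[d]$,*
$$g_{abc}=\frac1d\sum_{i,\ell}(A_1)_{ia}\,(o_{i\ell}-E_{i\ell})\Big(M_i\big(V[\ell]\circ A_2[b],\,V'[\ell]\circ A_3[c]\big)-o_{i\ell}\,M_i\big(A_2[b],A_3[c]\big)\Big). \tag{3}$$

Only $d+d^2+d^3$ pairs $(u,v)$ occur as arguments of $M_i$, and they are the same for every $i$.

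## 4 Fast Gradient Computation

Section 4.1 states the main theorem, and Section 4.2 states the one tool it needs.

### 4.1 Main Result

**Theorem 4.1** (Main result; cf. Theorem 4.2 in [CLSS24]). *Let $d=O(\log n)$ and $B=o(\sqrt[3]{\log n})$. Algorithm 1 runs in deterministic time $n^{1+o(1)}$ and returns $\widetilde g$ with $\|\widetilde g-g\|_\infty\le n^{-\omega(1)}$. In particular, it solves $\mathsf{ATAttLGC}(n,d,B,\epsilon)$ for every $\epsilon=1/\mathrm{poly}(n)$.*

> **Algorithm 1** (Gradient from softmax averages)
>
> 1. Compute $Q,K,K',V,V'$.
> 2. For each pair $(u,v)$ occurring in Lemma 3.1, approximate $M_1(u,v),\dots,M_n(u,v)$ by Lemma 4.2.
> 3. Substitute these numbers into (3) and return the result.

The proof is in Appendix D.2.

### 4.2 Evaluating the Averages

**Lemma 4.2** (Fast averages). *Let $d$ and $B$ be as in Theorem 4.1, and let the scores be given by (2). If $u,v\in\mathbb R^n$ have $O(\log n)$-bit entries, then all of $M_1(u,v),\dots,M_n(u,v)$ can be computed to additive error $n^{-\omega(1)}$ in total time $n^{1+o(1)}$.*

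The idea is to replace $e^s$ by a Taylor polynomial of degree $o(\log n)$. Its expansion has $n^{o(1)}$ monomials, and for each monomial the sums over $j$ and $k$ separate. The proof is in Appendix D.1.

## 5 Lower Bound for Gradient Computation

This section is independent of Section 4. We recall the hypothesis in Section 5.1 and state the result in Section 5.2.

### 5.1 SETH and Orthogonal Vectors

**Hypothesis 5.1** ($\mathsf{SETH}$, [IP01]). For each $\delta>0$ there is a $k$ such that no bounded-error randomized algorithm decides $k$-SAT on $N$ variables in time $O(2^{(1-\delta)N})$.

An instance of 3-Orthogonal Vectors consists of $x_i,y_j,z_k\in\{0,1\}^L$ for $i,j,k\in[N]$. It asks whether $\langle x_i,y_j,z_k\rangle=0$ for some triple. We use one standard fact.

**Lemma 5.2** ([Wil05] with the sparsification lemma [IPZ01]; see [VW18]). *Under $\mathsf{SETH}$, for every $\delta>0$ there is a $C$ such that 3-Orthogonal Vectors with $L=\lceil C\log N\rceil$ has no bounded-error algorithm running in time $O(N^{3-\delta})$.*

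### 5.2 Main Result for Hardness

**Theorem 5.3** (Hardness). *Assume $\mathsf{SETH}$. For every $\delta>0$ there is a $d=\Theta(\log n)$ such that $\mathsf{ATAttLGC}(n,d,B=2d^{1/3},\epsilon=1/4)$ cannot be solved in time $O(n^{3-\delta})$. This holds even if $E=0$, $X_2=X_3=Y_1=Y_2=I$, and $X_1=\lambda I$ with $\lambda\in[0,1]$.*

The constants in the dimension and in the word length depend on $\delta$. The proof is in Appendix E.

Theorem 5.3 of [CLSS24] asserts the same hardness for $B=\Theta(\sqrt[3]{\gamma(n)\log n})$ with $\gamma(n)\to\infty$, and $\epsilon=O(1/\log^4n)$. It follows from ours, because raising $B$ and lowering $\epsilon$ can only make the problem harder.

**Remark 5.4.** Definition 2.1 bounds $A_1X_1$ but not $A_1$. Our instances use this freedom: $A_1$ is polynomially large and $\lambda$ is polynomially small. Replacing $(A_1,X_1)$ by $(A_1X_1,I)$ multiplies the gradient by $\lambda$. So if one additionally requires $\|A_1\|_\infty\le B$, our proof gives hardness only for some $\epsilon=1/\mathrm{poly}(n)$. This still matches Theorem 4.1.

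## 6 Discussion and Conclusion

The derivative of a score $s_{ijk}$ is a product of a function of $i$, a function of $j$ and a function of $k$. For this reason the backward pass involves the same averages as the forward pass, and one Taylor expansion handles both. The same product structure lets one gradient entry select subsets of three lists of vectors, which gives the lower bound.

# Appendix

**Roadmap.** Appendix A compares the proofs and notes an extension. Appendix B credits related work. Appendices C and D prove the main theorem, and Appendix E proves the lower bound.

## A Further Discussion and Extension

**What has been removed.** The proof in [CLSS24] approximates the attention matrix, the residual, and three further $n\times n^2$ matrices. Each needs its own representation and error bound, and the final contraction needs more tensor identities. We approximate only the scalars $M_i(u,v)$, always with exact arguments $u,v$. No approximation is fed into another, and no ranks have to be tracked.

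One could also try to adapt the matrix reduction of [GHS+25] to tensors and then invoke [AS24a]. That route needs a matrix form of the gradient, an error analysis for a sequence of forward calls, and the forward theorem with its appeal to [AA22]. Equations (4), (5) and (6) below do the work of all three.

**Higher orders.** Training attention of order $q>3$ is left open in [CLSS24]. For fixed $q$, our proof applies with $B=o((\log n)^{1/q})$. The averages take $q-1$ vectors, the scores are bounded by $B^q$, equation (6) has $q-1$ inner sums, and the gradient uses $O(d^q)$ tuples of vectors.

## B Related Work

**Fast attention computation.** The closest precedent for our approach is [GHS+25], which expresses the matrix gradient through forward computations. Equation (4) is the classical fact that the derivative of a mean in an exponential family is a covariance [WJ08]. Separating variables by a truncated series goes back at least to the fast Gauss transform [GS91]. Expanding a polynomial into $n^{o(1)}$ monomials and splitting the sums over the two keys is the method of [AS23, AS24a]. Thus Lemma 4.2 is an elementary proof of essentially the forward theorem of [AS24a]. Forward algorithms for more general mechanisms appear in [CPA26], and [SM26] attains error $n^{-\omega(1)}$ for matrix attention.

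**Hardness of attention.** The gradient lower bounds of [AS24b, CLSS24] integrate the gradient along hard forward instances. Those instances come from gap problems, whose hardness rests on algebraic geometry codes [Rub18, AS24a]. We avoid gap problems by following [GHS+25], who prove hardness of forward matrix attention at entry size $\log 2$. We credit to them the use of powers of two as weights and, as we recall their argument, the parity test after random subsampling. Dummy keys that control the normalization are used in [AS23, HAP+26]. What we add is a way to read the subsampled count from one entry of the tensor gradient.

## C Gradient Formulation

*Proof of Lemma 3.1.* By Definition 2.2, $\partial s_{ijk}/\partial X_{abc}=(A_1)_{ia}(A_2)_{jb}(A_3)_{kc}/d$. Applying the quotient rule to $M_i(u,v)=\sum_{j,k}e^{s_{ijk}}u_jv_k\big/\sum_{j,k}e^{s_{ijk}}$ gives
$$\frac{\partial M_i(u,v)}{\partial X_{abc}}=\frac{(A_1)_{ia}}d\Big(M_i\big(u\circ A_2[b],\,v\circ A_3[c]\big)-M_i(u,v)\,M_i\big(A_2[b],A_3[c]\big)\Big). \tag{4}$$
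Differentiating (1) and substituting (4) gives (3). ∎

## D Acceleration via Taylor Expansion

### D.1 Fast computation of the averages

*Proof of Lemma 4.2.* Put $R:=\max\{1,B^3\}=o(\log n)$. Let $t$ be the largest integer with $R\le e^{-t^2}\log n$. Then $t\to\infty$ and $t\le\sqrt{\log\log n}$. Set
$$m:=\lceil(\log n)/t\rceil,\qquad P(s):=\sum_{r=0}^{m-1}\frac{s^r}{r!},\qquad F_i(u,v):=\sum_{j,k}P(s_{ijk})\,u_jv_k .$$
We output $F_i(u,v)/F_i(\mathbf 1,\mathbf 1)$, rounded to $\lceil\log^2n\rceil$ binary places.

**Error.** For $|s|\le R$,
$$\Big|\frac{P(s)}{e^s}-1\Big|\le e^{2R}\frac{R^m}{m!}\le e^{2R}\Big(\frac{eR}m\Big)^m\le e^{2R}\big(te^{1-t^2}\big)^{(\log n)/t}=n^{-t+o(1)}. \tag{5}$$
The first step is Taylor's theorem, the second uses $m!\ge(m/e)^m$, the third uses $eR/m\le te^{1-t^2}\le1$, and the last uses $R=o(\log n)$ and $t\to\infty$.

By (2) and (5), replacing $e^s$ by $P(s)$ multiplies every unnormalized weight by $1\pm n^{-\omega(1)}$. The weights are positive, so the same holds for their row sums, and hence for each $p_i(j,k)$. Therefore $M_i(u,v)$ changes by at most $n^{-\omega(1)}\|u\|_\infty\|v\|_\infty=n^{-\omega(1)}$. The rounding error is also $n^{-\omega(1)}$.

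**Running time.** By (2) and the multinomial theorem,
$$F_i(u,v)=\sum_{|\alpha|<m}\frac{(Q_i)^\alpha}{\alpha!\,d^{|\alpha|}}\Big(\sum_j u_j(K_j)^\alpha\Big)\Big(\sum_k v_k(K'_k)^\alpha\Big). \tag{6}$$
The two inner sums do not depend on $i$. So each $\alpha$ costs $O(n(d+m))$ arithmetic operations for all $i$ together. Since $d/m=O(t)$ and $m\le2(\log n)/t$, the number of $\alpha$ is at most
$$\binom{d+m}m\le\big(e(1+d/m)\big)^m=n^{O((\log t)/t)}=n^{o(1)}.$$
We evaluate (6) exactly, over a common denominator $m!\,d^m2^{O(m\log n)}$. All integers involved have $O(\log^2n)$ bits, so the total time is $n^{1+o(1)}$. The same computation gives $F_i(\mathbf 1,\mathbf 1)$. ∎

### D.2 Putting it together

*Proof of Theorem 4.1.* Step 1 of Algorithm 1 takes $O(nd^2)$ operations. Step 2 applies Lemma 4.2 to $O(d^3)$ pairs of vectors with $O(\log n)$-bit entries. Step 3 takes $O(nd^4)$ operations on numbers of $O(\log^2n)$ bits. The total time is $n^{1+o(1)}$.

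Each of the $nd$ summands in (3) is a polynomial of degree at most three in three averages. Its coefficients and these averages have magnitude $n^{O(1)}$. Changing the averages by $n^{-\omega(1)}$ therefore changes $g_{abc}$ by at most $n^{O(1)}\cdot n^{-\omega(1)}=n^{-\omega(1)}$. ∎

## E Hardness

Appendix E.1 encodes an integer count in one gradient entry. Appendix E.2 uses its parity.

### E.1 One gradient entry computes a weighted count

**Lemma E.1.** *Let $x_i,y_j,z_k\in\{0,1\}^L$ and $\xi_i,\eta_j,\zeta_k\in\{0,1\}$ for $i,j,k\in[N]$, where $L=O(\log N)$. Define*
$$S:=\sum_{i,j,k\in[N]}\xi_i\eta_j\zeta_k\,2^{\langle x_i,y_j,z_k\rangle}.$$
*In time $N^{1+o(1)}$ one can build an instance of the form in Theorem 5.3, with $n=N+1$, such that $|g_{123}+S|=O(1/n)$.*

*Proof.* Let $W:=n^22^L$, and let $T=2^h$ be the least power of two with $T\ge n^2W^2$. Put $d:=3+L+h=\Theta(\log n)$. Index the tokens by $0,\dots,N$. For $i,j,k\in[N]$, define vectors with blocks of lengths $3$, $L$ and $h$:
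$$\begin{aligned}
\hat x_i&:=(\xi_i,0,0\mid x_i\mid\mathbf 1),&\qquad \hat y_j&:=(0,\eta_j,0\mid y_j\mid\mathbf 0),\\
\hat z_k&:=(0,0,\zeta_k\mid z_k\mid\mathbf 0),&\qquad \hat x_0=\hat y_0=\hat z_0&:=(0,0,0\mid\mathbf 0\mid\mathbf 1).
\end{aligned}$$
Let $\beta$ be the power of two in $[d^{1/3},2d^{1/3})$, and let $\theta$ be $\log2$ rounded down to a multiple of $T^{-2}$. The instance is as follows.

- The rows of $A_1$, $A_2$, $A_3$ are $dT\beta^{-2}\hat x_i$, $\beta\hat y_j$, $\beta\hat z_k$, respectively.
- The matrix $A_4=A_5$ has a $1$ in row $0$, column $1$, and is zero elsewhere.
- We set $E=0$, $X_1=(\theta/T)I$ and $X_2=X_3=Y_1=Y_2=I$.

All entries have $O(\log n)$ bits, and the entries of $Q,K,K',V,V'$ lie in $[0,2d^{1/3}]$. By (2), $s_{ijk}=\theta\langle\hat x_i,\hat y_j,\hat z_k\rangle$.

Apply (3) with $(a,b,c)=(1,2,3)$. Only $\ell=1$ contributes, $o_{i1}=p_i(0,0)$, and $V[1]\circ A_2[2]=0$. Hence
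$$-g_{123}=\sum_{i,j,k\in[N]}\xi_i\eta_j\zeta_k\cdot T\,p_i(0,0)^2\,p_i(j,k). \tag{7}$$

Suppose first that $\theta$ were exactly $\log2$, and fix $i\in[N]$. The pair $(0,0)$ has unnormalized weight $T$. A pair with exactly one zero index has weight $1$, and every other pair has weight $2^{\langle x_i,y_j,z_k\rangle}\le2^L$. The row sum $Z_i$ thus lies in $[T,T+W]$. For $j,k\in[N]$ we get
$$T\,p_i(0,0)^2\,p_i(j,k)=(T/Z_i)^3\,2^{\langle x_i,y_j,z_k\rangle}=\big(1\pm O(W/T)\big)\,2^{\langle x_i,y_j,z_k\rangle}. \tag{8}$$
Rounding $\theta$ moves each score by at most $d/T^2\le1/T$. It changes each probability by a factor in $[e^{-2/T},e^{2/T}]$, so the final estimate in (8) remains valid.

Since $S\le nW$, equations (7) and (8) give $|g_{123}+S|=O(nW^2/T)=O(1/n)$. ∎

### E.2 Proof of the lower bound

*Proof of Theorem 5.3.* We may assume $\delta<1$. Take $C$ from Lemma 5.2 and the corresponding $d$ from Lemma E.1. Suppose the gradient problem can be solved in time $O(n^{3-\delta})$.

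Given an instance of 3-Orthogonal Vectors, choose the bits $\xi_i,\eta_j,\zeta_k$ independently and uniformly, and solve the instance built in Lemma E.1. Since $1/4+O(1/n)<1/2$, the integer nearest to $-\widetilde g_{123}$ is $S$. Moreover,
$$S\equiv\sum_{(i,j,k):\ \langle x_i,y_j,z_k\rangle=0}\xi_i\eta_j\zeta_k\pmod 2.$$

If there is no orthogonal triple, then $S$ is even. Otherwise, fix an orthogonal triple $(i,j,k)$ and reveal $\zeta$, $\eta$ and $\xi$ in that order. A nonzero linear form over $\mathbb F_2$ equals $1$ with probability $1/2$. So the coefficient of $\xi_i\eta_j$ is odd with probability $1/2$. Given this, the coefficient of $\xi_i$ is odd with probability $1/2$. Given both, $S$ is odd with probability $1/2$. Thus $S$ is odd with probability at least $1/8$.

A constant number of trials now decides 3-Orthogonal Vectors with bounded error. If the gradient algorithm is randomized, we use the median of a constant number of runs in each trial. The total time is $O(N^{3-\delta})$, contradicting Lemma 5.2. ∎
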